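# Optimal Nonparametric Estimation of Binary Games with Correlated Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine minimax rates for estimating a binary game with correlated private types from players' choices, a question left open by Liu, Vuong and Xu (2017). Payoffs, marginal type distributions and the copula are all unknown functions. We assume exogenous player-specific shifters of total dimension $d$, their rank condition, and smoothness of order $s\ge d+2$ ($s+1$ for the copula). A single regular monotone equilibrium is played, in which choice probabilities are interior and all players react to one another. First, each player's payoffs are estimable at the rate of a regression on her own shifters alone. Second, when the order of payoff interactions is unrestricted, the copula is estimable on interior cubes of its identified domain strictly faster than the regression rate with known propensity scores. Third, when strategic effects vary enough given these scores, every bivariate margin of the copula has optimal pointwise rate $\sqrt{\log n/n}$ there, for any number of players. We give matching upper and lower bounds under pointwise and uniform loss, both in this case and in the worst case.

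**Keywords:** Minimax Rate, Discrete Game, Copula, Homophily, Common Prior

**JEL:** C14, C35, C57

## 1. Introduction

Agents who interact often choose alike. One reason is that each responds to what she expects the others to do. Another is that their unobserved characteristics are correlated. Liu, Vuong and Xu (2017, henceforth LVX) show that exclusion restrictions separate these two explanations nonparametrically in binary games of incomplete information. They close by asking how fast the primitives can be estimated, as Guerre, Perrigne and Vuong (2000) did for auctions. We answer this question for smooth games with a regular equilibrium.

Earlier rate results that we know of restrict the primitives. Bajari, Hong, Krainer and Nekipelov (2010) and Lewbel and Tang (2015) work with independent types. Aradillas-López (2010), Liu and Xu (2012) and Wan and Xu (2014) allow correlation and parameterize payoffs. Khan and Nekipelov (2018) compare the Fisher information on interaction parameters across information structures. More recently, de Paula and Tang (2020) test for multiple equilibria under correlated types. Barbara, Poiani, Bernasconi and Celli (2026) obtain minimax rates for the set of payoffs compatible with play in a bimatrix game, where there is no type distribution to estimate.

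The identification argument of LVX suggests that estimation should be slow. One estimates propensity scores as functions of all $d$ shifters, regresses joint choices on them to get the copula, differentiates to get beliefs, and solves for payoffs. The optimal rates are better than this sequence suggests. For $I$ players and payoff interactions of every order, the pointwise rates under the assumptions of Section 2 are as follows. Here $d_i$ is the number of shifters of player $i$, and $s\ge d+2$.

| Primitive | Varying strategic effects | Worst case |
|---|---|---|
| Payoffs of player $i$ | $n^{-s/(2s+d_i)}$ | $n^{-s/(2s+d_i)}$ |
| Marginal quantile function | $n^{-s/(2s+1)}$ | $n^{-s/(2s+3)}$ |
| Copula, $I=2$ | $\sqrt{\log n/n}$ | $n^{-(s+1)/(2s+3)}$ |
| Copula, $I\ge3$ | $n^{-(s+1)/(2s+I)}$ | $n^{-(s+1)/(2s+I+1)}$ |

The table contains three findings. First, ignorance of the type distribution costs nothing in the rate for payoffs, and neither do the rivals' shifters. The reason is the common prior. A player's belief is a derivative of the copula across her best-response surface. A rival's indifference condition involves another derivative of the same copula. A combination of the two is tangent to the surface and can be integrated out. When the rival is not strategic, the fast rate can fail.

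Second, the copula converges faster than $n^{-(s+1)/(2s+I+2)}$, which is the optimal rate for a regression on $I$ known scores (Stone, 1980, 1982). The marginal choice probabilities are informative about dependence, because players use the gradient of the copula when they choose.

Third, the size of this gain depends on whether strategic effects vary. When they vary enough, bivariate dependence is estimable within a logarithmic factor of the rate available from observing the types themselves.

That derivative data reduce the effective dimension of a regression is due to Hall and Yatchew (2007). Dai and Chien (2017) obtain squared error $\log n/n$ in a bivariate tensor-product model with an observed gradient. In a game no derivative is observed. The gradient enters a fixed-point system, multiplied by unknown payoffs and confounded with unknown quantiles. Our main technical contribution is a set of inequalities that separate these objects. They play the role of the norm inequality for additive models in Stone (1985). Given these inequalities, our estimator combines a split-sample one-step correction (Bickel, 1982) with an undersmoothed reduced form (see Bickel and Ritov, 2003).

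Section 2 sets out the model. Section 3 states the information inequalities, and Section 4 the estimator and the rates. Section 5 treats constant strategic effects and one-sided interaction, and Section 6 concludes. Proofs are in the appendices.

## 2. Model and Regular Equilibria

We use model $\mathcal M_2$ of LVX with their exclusion restriction. The players are $N=\{1,\dots,I\}$, with $I\ge2$. Player $i$ has shifters $X_i\in\mathcal X_i=[0,1]^{d_i}$. The public vector $X=(X_1,\dots,X_I)$ has a fixed unknown density, bounded away from zero and infinity on $\mathcal X=[0,1]^d$. Player $i$ privately observes $U_i$, and $U$ is independent of $X$. Action $Y_i=0$ pays zero, and action $Y_i=1$ pays $\pi_i(Y_{-i},X_i)-U_i$, where
$$
\pi_i(a_{-i},x_i)=\sum_{T\in\mathcal T_i}\beta_{iT}(x_i)\prod_{j\in T\setminus\{i\}}a_j,
\qquad \mathcal T_i=\{T\subseteq N: i\in T,\ |T|\le r\}.
$$
The order $r\in\{2,\dots,I\}$ is known. Taking $r=I$ imposes no restriction, while $r=2$ gives additive peer effects. We call the $\beta_{iT}$ with $|T|\ge2$ *strategic effects*, and write $\beta_i=(\beta_{iT})_{T\in\mathcal T_i}$.

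Write $U_i=Q_i(V_i)$, where $Q_i$ is the quantile function and $V_i$ is uniform. Let $C$ be the distribution function of $V$, and $C_T$ its margin on $T$.

**Assumption R.** *The copula $C$ has a continuous positive density on $(0,1)^I$. Each $Q_i$ has a continuous positive derivative on $(0,1)$.*

Suppose each rival $j$ chooses 1 when $V_j\le v_j$. The expected gain from action 1 for type $V_i=v_i$ is then
$$
G_i(x_i,v)=\beta_i(x_i)\cdot\sigma_i(v)-Q_i(v_i),\qquad
\sigma_i(v)=\big(\partial_iC_T(v_T)\big)_{T\in\mathcal T_i}.
$$
The coordinate of $\sigma_i$ for $T=\{i\}$ equals one.

**Assumption M** (Monotonicity). *$G_i$ is weakly decreasing in $v_i$. For each $x$, a single threshold equilibrium $Y_i=\mathbf 1[V_i\le\alpha_i(x)]$ is played.*

With interior thresholds, the model reduces to
$$
G_i(x_i,\alpha(x))=0,\qquad
m_T(x)\equiv\mathbb E\Big(\prod_{j\in T}Y_j\,\Big|\,X=x\Big)=C_T(\alpha_T(x)).
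\tag{1}
$$
We write $\theta=(\beta,Q,C,\alpha)$ and $m_\theta=(m_T)_{T\neq\emptyset}$. The data are $n$ independent draws of $(X,Y)$.

**Assumption N** (Normalization). *For a fixed $T_i\in\mathcal T_i$ with $|T_i|=r$, we have $\int\beta_{i\{i\}}\,dx_i=0$ and $|\int\beta_{iT_i}\,dx_i|=1$.*

We normalize averages because a normalization at a point would pass the error in that payoff value on to the quantiles.

**Assumption S** (Smoothness). *Fix $s\ge d+2$ and $J=[\eta,1-\eta]$ with $0<\eta<1/2$. The map $\alpha$ sends $\mathcal X$ into the interior of $J^I$. The functions $\beta_i$, $\alpha$ and $Q_i|_J$ are Hölder of order $s$, and each $C_T|_{J^T}$ is Hölder of order $s+1$.*

Order $s$ means that the derivatives of order $k=\lceil s\rceil-1$ are Hölder with exponent $s-k$. The extra derivative of the copula makes beliefs as smooth as payoffs. A *structure* is a $\theta$ satisfying R, M, N and S.

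Let $A(x)$ be the matrix with entries $A_{ik}=\partial G_i/\partial v_k$, evaluated at $(x_i,\alpha(x))$.

**Assumption RE** (Regular Equilibrium). *Each $Q_i'$ is positive on $J$. For every $x\in\mathcal X$, $\alpha(x)$ is interior to $J^I$, and:*

1. *$A(x)$ is nonsingular;*
2. *$\nabla_{x_i}G_i(x_i,v)\ne0$ at $v=\alpha(x)$, for every $i$;*
3. *no entry of $A(x)$ is zero, and $\beta_{iT}(x_i)\neq0$ whenever $|T|=r$.*

Part 1 allows the game to have other equilibria. Part 2 says that shifters are relevant. Part 3 says that interaction is mutual and has order exactly $r$. The off-diagonal entries of $A$ are nonzero under strict strategic complements or substitutes.

Let $\iota$ be the coordinate vector of $T=\{i\}$, and let a superscript $\circ$ denote an interior.

**Assumption RC** (Rank Condition). *For every $i$ and $x_i$, if $c\cdot\sigma_i(\alpha(x_i,\cdot))$ is a function of $\alpha_i(x_i,\cdot)$ on $\mathcal X_{-i}^\circ$, then $c$ is a linear combination of $\iota$ and $\beta_i(x_i)$.*

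For $r=I$, this is the requirement of LVX that their matrix $\mathcal R_i(x_i)$ have rank $2^{I-1}-2$.

The data concern the type distribution only at thresholds that occur. We therefore estimate it on a closed cube $D=\prod_iD_i\subset\alpha(\mathcal X^\circ)$ with nonempty interior. One of our theorems uses a further condition.

**Assumption VS** (Varying Strategic Effects). *For every $i$ and $v\in D$, the vectors $(\beta_{iT}(x_i))_{|T|\ge2}$, with $x\in\mathcal X^\circ$ and $\alpha(x)=v$, do not lie in an affine hyperplane.*

With two players, VS says that neither strategic effect is constant given the propensity scores.

**Definition 1.** A set $\Theta$ of structures is a *regular class* if the Hölder norms in S are bounded on $\Theta$, and if RE, RC and $D\subset\alpha(\mathcal X^\circ)$ hold on $\overline\Theta$. Here $\overline\Theta$ is the uniform closure of the functions listed in S.

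The *$\varepsilon$-neighborhood* of $\theta_0$ consists of the structures whose $(\beta,Q,C)$ are within $\varepsilon$ of those of $\theta_0$ in these Hölder norms, and for which $\sup|\alpha-\alpha_0|\le\varepsilon$. We call $\theta_0$ a *center* of $\Theta$ if $\Theta$ contains such a neighborhood and $\theta_0$ satisfies M with slack: for some $\kappa>0$,
$$
\partial G_i/\partial v_i\le-\kappa\Big(1+\sum_{T\in\mathcal T_i}|\partial_i^2C_T|\Big)
\quad\text{for all } i,\ x_i,\ v_i\in(0,1),\ v_{-i}\in[0,1]^{I-1}.
\tag{2}
$$

Centers are needed only for lower bounds. The next lemma and example show that the conditions are compatible.

**Lemma 1.** *Let $\theta_0$ be a structure satisfying RE.*

*(a) If $I=2$, or if types are independent, then RC holds.*

*(b) If RC holds and $D\subset\alpha_0(\mathcal X^\circ)$, every small enough neighborhood of $\theta_0$ is a regular class. If VS holds at $\theta_0$, it holds on the closure of every small enough neighborhood.*

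*(c) If all $d_i\ge2$ and $v\in\alpha_0(\mathcal X^\circ)$, every neighborhood of $\theta_0$ contains a structure that satisfies VS on a cube around $v$.*

*Proof.* See Appendix A.2. ∎

**Example 1.** Let types be independent and uniform, let $\eta=1/5$, and let $\beta_{i\{i\}}=(1+x_{i1})/3$. Take $D$ to be a small cube around $(1/2,\dots,1/2)$.

*Case 1:* All strategic effects equal $\varepsilon$.

*Case 2:* $\beta_{iT}=\varepsilon(1+x_{i2}^{k(T)})$ for $|T|\ge2$, with distinct positive integers $k(T)$.

For small $\varepsilon>0$, $A$ is close to minus the identity and has positive off-diagonal entries. After normalization, both games are therefore centers of regular classes. Case 2 satisfies VS, since $x_{i2}$ can vary freely while $x_{i1}$ keeps $\alpha$ fixed. The classes contain all nearby games with correlated types.

## 3. Information in Equilibrium Choices

A *direction* $h=(b,q,g)$ consists of changes $b_{iT}$ in $\beta_{iT}$, $q_i$ in $Q_i|_J$, and $g_T$ in $C_T|_{J^T}$ for $|T|\ge2$. These have the smoothness in S and satisfy $\int b_{i\{i\}}=\int b_{iT_i}=0$. At fixed thresholds, the first-order change in player $i$'s indifference condition is
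$$
e_i(x)=b_i(x_i)\cdot\sigma_i(\alpha(x))
+\sum_{T\in\mathcal T_i,\,|T|\ge2}\beta_{iT}(x_i)\,\partial_ig_T(\alpha_T(x))-q_i(\alpha_i(x)).
\tag{3}
$$
Define
$$
L_\theta h=\big((e_i)_{i\in N},\ (g_T\circ\alpha_T)_{|T|\ge2}\big).
$$
For $z=(z_T)_{T\ne\emptyset}$, put $z_\bullet=(z_{\{i\}})_{i\in N}$ and
$$
H_\theta z=\Big(-Az_\bullet,\ \big(z_T-\textstyle\sum_{k\in T}\partial_kC_T(\alpha_T)z_{\{k\}}\big)_{|T|\ge2}\Big).
$$
Differentiating (1) shows that the first-order change in $m_\theta$ is $H_\theta^{-1}L_\theta h$. Thus $\|L_\theta h\|^2$ measures Fisher information up to constants.

Throughout, $\|\cdot\|$ is the Lebesgue $L^2$ norm and $\|f\|_{H^1}=\|f\|+\|\nabla f\|$. The symbol $\lesssim$ hides constants that may depend on the class, but not on the structure, direction, bandwidth or sample size.

**Proposition 1.** *On a regular class, $\|b\|\lesssim\|L_\theta h\|$ for every direction $h$.*

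*Proof.* See Appendix B.1. ∎

Identification corresponds to the statement that $L_\theta h=0$ implies $b=0$. Proposition 1 says more: no change in the type distribution can conceal a change in payoffs even approximately, however rapidly they oscillate.

To see the idea, let $I=2$ and fix $x_1$. As $x_2$ varies, $\alpha$ moves along player 1's best-response curve, whose tangent is $(A_{12},-A_{11})$. The copula enters $e_1$ through $\partial_1g_N$ and $e_2$ through $\partial_2g_N$. It therefore enters
$$
A_{12}\,e_1/\beta_{1N}-A_{11}\,e_2/\beta_{2N}
$$
only through its derivative along that curve. Integration by parts in $x_2$ removes this derivative without any smoothing in $x_1$.

**Proposition 2.** *For a regular class, there is a cube $D^+$, containing $D$ in its interior, on which the following hold for every direction.*

*(a) $\|g_T\|\lesssim\|L_\theta h\|$ for $|T|\ge2$. Also $\|\bar q_i\|\lesssim\|L_\theta h\|$, where $\bar q_i$ is the antiderivative of $q_i$ with mean zero on $D_i^+$.*

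*(b) If VS holds on $\overline\Theta$, then $\|q_i\|+\|g_T\|_{H^1}\lesssim\|L_\theta h\|$ for $2\le|T|\le r$.*

*(c) If the strategic effects of $\theta$ are constant and $|T|=r$, then $\|\prod_{k\in T}(1-P_k)g_T\|_{H^1}\lesssim\|L_\theta h\|$, where $P_k$ averages over $v_k\in D_k^+$.*

*Proof.* See Appendix B.2. ∎

The next lemma carries these linear statements to the model itself. It requires only that the choice probabilities of two structures be close.

**Lemma 2.** *Let $\theta,\bar\theta$ belong to a regular class. Put $\delta=\|m_\theta-m_{\bar\theta}\|$ and $\gamma=(s-2)/(s+d/2)$. If $\delta$ is small enough, then $h=(\beta-\bar\beta,Q-\bar Q,C-\bar C)$ is a direction and*
$$
\|L_{\bar\theta}h-H_{\bar\theta}(m_\theta-m_{\bar\theta})\|\lesssim\delta^{1+\gamma}.
$$

*Proof.* See Appendix B.3. ∎

## 4. Nonparametric Estimation

### 4.1. The Estimator

Let $\ell$ be a linear functional of $(\beta,Q,C)$, such as a kernel average of one primitive. Suppose that
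$$
|\ell(h)|\le\Lambda\|L_\theta h\|\quad\text{for all }\theta\in\Theta\text{ and all directions }h.
\tag{4}
$$
By the Riesz representation theorem, $\ell(h)=\langle\psi_\theta,L_\theta h\rangle$ for a unique $\psi_\theta$ in the closure of the range of $L_\theta$, and $\|\psi_\theta\|\le\Lambda$.

Split the sample in half. A *fit with mesh $\tau$* partitions $\mathcal X$ into equal cubes with side of order $\tau$. In each cube, it regresses the products $\prod_{j\in T}Y_j$ on polynomials of degree less than $s$.

**Step 1: Pilot.** Compute a fit $\check m$ with mesh $n^{-1/(2s+d)}$ from the first half. Choose $\bar\theta\in\Theta$ to minimize $\|\check m-m_\theta\|$ up to $1/n$. For measurability, take the first such element in a fixed countable subset whose reduced forms are dense.

**Step 2: Correction.** Compute a fit $\tilde m$ with mesh $n^{-1/(2s)}$ from the second half, and set
$$
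\hat\ell=\ell(\bar\theta)+\big\langle\psi_{\bar\theta},\,H_{\bar\theta}(\tilde m-m_{\bar\theta})\big\rangle .
$$

**Lemma 3.** *Uniformly over a regular class, (4) implies $\hat\ell-\ell(\theta)=O_p(\Lambda/\sqrt n)$. The functional and $\Lambda$ may depend on $n$. For polynomially many functionals satisfying (4), the largest error is $O_p(\Lambda\sqrt{\log n/n})$.*

*Proof.* See Appendix C.1. ∎

**Definition 2.** Let $f_\theta$ be a function on a cube. The rate $\rho(n)$ is *attainable* if, uniformly over $\Theta$, some estimator has error $O_p(\rho(n))$ at each point, and some estimator has supremum error $O_p(\rho(n/\log n))$. It is *optimal* if, in addition, at each interior point $z$ there is $c>0$ with
$$
\liminf_{n\to\infty}\ \inf_{\hat f}\ \sup_{\theta\in\Theta}\mathbb P_\theta\big(|\hat f(z)-f_\theta(z)|\ge c\rho(n)\big)>0,
$$
and the same bound holds for the supremum error with $\rho(n/\log n)$.

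### 4.2. Payoffs

**Theorem 1.** *Let $\Theta$ be a regular class with a center. The optimal rate for each $\beta_{iT}$ and each $\pi_i(a_{-i},\cdot)$ on $\mathcal X_i$ is $n^{-s/(2s+d_i)}$. For every $w\in L^2(\mathcal X_i)$, the average $\int w\beta_{iT}$ can be estimated with error $O_p(n^{-1/2})$.*

*Proof.* See Appendices C.2 and D.2. ∎

This is the rate one would obtain from direct noisy observations of player $i$'s payoff. The theorem does not use VS, so it covers one shifter per player.

### 4.3. Types under Varying Strategic Effects

Define
$$
\rho_0(n)=\sqrt{\log n/n},\qquad \rho_k(n)=n^{-(s+1)/(2s+2+k)}\quad(k\ge1).
$$
For $k\ge1$, $\rho_k$ is the regression rate for a function of $k$ variables with the smoothness of the copula.

**Theorem 2.** *Let $\Theta$ be a regular class with a center, and let VS hold on $\overline\Theta$. The optimal rate for $Q_i$ on $D_i$ is $n^{-s/(2s+1)}$. The optimal rate for $C_T$ on $D_T$ is*
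$$
\rho_{|T|-2}\ \text{ if }2\le|T|\le r,\qquad \rho_{|T|}\ \text{ if }|T|>r .
$$
*In particular, each bivariate margin has optimal pointwise rate $\sqrt{\log n/n}$ and optimal uniform rate $(\log n)/\sqrt n$.*

*Proof.* See Appendices C.2 and D.2. ∎

Equilibrium play removes exactly two dimensions from every margin that enters expected payoffs, at the cost of a logarithm when no dimension remains. It removes none from the other margins. For pairs of players, the rate does not depend on $I$, $d$ or $s$.

### 4.4. Types in the Worst Case

**Theorem 3.** *On every regular class, the rate $n^{-s/(2s+3)}$ is attainable for $Q_i$ on $D_i$. For $C_T$ on $D_T$ with $|T|\ge2$, the following rates are attainable:*
$$
\rho_{r-1}\ \text{ if }|T|=r,\qquad \rho_{|T|}\ \text{ otherwise.}
$$
*All these rates are optimal if the class has a center whose strategic effects are $\beta_{iT}\equiv\kappa_ic_T$, with nonzero constants $\kappa_i$ and $c_T$.*

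*Proof.* See Appendices C.2 and D.2. ∎

Case 1 of Example 1 is such a center. With two players, any nonzero constant strategic effects have the required form. In these games, a change in the copula can be offset in every indifference condition by a change in a quantile function or in a lower margin. Even so, when $r=I$ the full copula converges faster than the regression rate $\rho_I$.

## 5. Discussion

### 5.1. Constant Strategic Effects

Applications often impose constant strategic effects, which excludes VS. For $|T|=r$, however, the perturbations of $C_T$ behind Theorem 3 do not depend on one of its arguments. They cancel from the probability of a rectangle. Let $v^0$ be the lower corner of $D$.

**Theorem 4.** *Let $\Theta$ be a regular class with a center whose strategic effects are constant. Let $\Theta^c$ consist of its members with constant strategic effects. For $|T|=r$, the optimal rate over $\Theta^c$ for*
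$$
v_T\mapsto\mathbb P\big(v_k^0<V_k\le v_k\text{ for all }k\in T\big),\qquad v_T\in D_T,
$$
*is $\rho_{r-2}$.*

*Proof.* See Appendices C.2 and D.2. ∎

Thus, with constant additive peer effects, the effects are estimable at rate $n^{-1/2}$ by Theorem 1. Pairwise rectangle probabilities are estimable at rate $\sqrt{\log n/n}$. Baseline payoffs, marginals and the copula all remain nonparametric.

### 5.2. One-Sided Interaction

Part 3 of RE cannot simply be dropped from Theorem 1.

**Example 2.** Let $I=2$, $d_1=d_2=1$ and $\eta=1/5$, with independent uniform types and
$$
\pi_1=(1+x_1+a_2)/4,\qquad \pi_2=(1+x_2)/4 .
$$
In place of N, hold the payoff averages fixed at their values in this game. Over any neighborhood, the pointwise rate for $\pi_1(0,\cdot)$ is no faster than $n^{-s/(2s+3)}$ (Appendix D.3). Player 2 ignores player 1, so her indifference condition carries no information about the copula.

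## 6. Conclusion

For smooth binary games with a regular equilibrium and mutual interaction, we have found the optimal rates for payoffs, quantiles and the copula. An unknown joint distribution of types does not slow the estimation of payoffs. Strategic interaction speeds up the estimation of dependence, because players' choices respond to conditional probabilities that the researcher would otherwise obtain by differentiation.

Some questions remain open. We do not claim that $s\ge d+2$ is necessary; its main use is to make the remainder in Lemma 2 negligible. The estimator uses knowledge of $s$ and of the class, and its pilot solves a nonconvex problem. Limit distributions and the tails of the type distribution are not covered.

## References

Aradillas-López, A. (2010). Semiparametric estimation of a simultaneous game with incomplete information. *Journal of Econometrics* 157.

Bajari, P., H. Hong, J. Krainer and D. Nekipelov (2010). Estimating static models of strategic interactions. *Journal of Business & Economic Statistics* 28.

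Barbara, A., R. Poiani, M. Bernasconi and A. Celli (2026). Optimal rates for feasible payoff set estimation in games. arXiv:2602.04397.

Bickel, P. (1982). On adaptive estimation. *Annals of Statistics* 10.

Bickel, P. and Y. Ritov (2003). Nonparametric estimators which can be "plugged-in". *Annals of Statistics* 31.

Dai, X. and P. Chien (2017). Minimax optimal rates of estimation in functional ANOVA models with derivatives. arXiv:1706.00850.

de Paula, Á. and X. Tang (2020). Testable implications of multiple equilibria in discrete games with correlated types. arXiv:2012.00787.

Guerre, E., I. Perrigne and Q. Vuong (2000). Optimal nonparametric estimation of first-price auctions. *Econometrica* 68.

Hall, P. and A. Yatchew (2007). Nonparametric estimation when data on derivatives are available. *Annals of Statistics* 35.

Khan, S. and D. Nekipelov (2018). Information structure and statistical information in discrete response models. *Quantitative Economics* 9.

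Lewbel, A. and X. Tang (2015). Identification and estimation of games with incomplete information using excluded regressors. *Journal of Econometrics* 189.

Liu, N., Q. Vuong and H. Xu (2017). Rationalization and identification of binary games with correlated types. *Journal of Econometrics* 201. arXiv:1610.08909.

Liu, N. and H. Xu (2012). Working paper, cited as described in Section 6 of Liu, Vuong and Xu (2017).

Moser, J. (1971). A sharp form of an inequality by N. Trudinger. *Indiana University Mathematics Journal* 20.

Peetre, J. (1961). Another approach to elliptic boundary problems. *Communications on Pure and Applied Mathematics* 14.

Stone, C. (1980). Optimal rates of convergence for nonparametric estimators. *Annals of Statistics* 8.

Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10.

Stone, C. (1985). Additive regression and other nonparametric models. *Annals of Statistics* 13.

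Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wan, Y. and H. Xu (2014). Semiparametric identification of binary decision games of incomplete information with correlated private signals. *Journal of Econometrics* 182.

## Appendix A. Regular Equilibria

### A.1. Preliminaries

Since $s\ge4$, the Arzelà–Ascoli theorem makes $\overline\Theta$ compact for $C^3$ convergence of $(\beta,Q,\alpha)$ and $C^4$ convergence of the $C_T$. We use this topology. The nonvanishing quantities in RE are then bounded away from zero on $\overline\Theta$.

*Lifting derivatives.* By (1), $A\,D\alpha=-D_xG$, and row $k$ of $D_xG$ involves only the block $x_k$. Given $z:\mathcal X\to\mathbb R^I$, let $Z$ be the vector field whose $x_k$ block is
$$
-(Az)_k\,\nabla_{x_k}G_k/|\nabla_{x_k}G_k|^2 .
$$
Then $D\alpha\,Z=z$. For every differentiable $f$,
$$
z\cdot(\nabla f)(\alpha)=Z\cdot\nabla(f\circ\alpha).
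\tag{5}
$$
In particular, $\alpha$ is a submersion.

If $(Az)_i=0$, the field $Z$ is tangent to the *slices* on which $x_i$ is fixed. On such a slice, the range of $D\alpha$ is $\{z:(Az)_i=0\}$. No entry of $A$ vanishes, so each $\alpha_k$, and also $\alpha_{-i}$, is a submersion on the slice.

*Image densities.* Let $a$ be one of these submersions, and let $u$ be $C^1$ with compact support in the interior of its domain. Define $a_*u$ by $\int u\,f(a)=\int(a_*u)f$ for all continuous $f$. In local coordinates where $a$ is a projection, $a_*u$ is the integral over a fiber of $u$ times a positive Jacobian. Hence $a_*u$ is $C^1$. For a fixed support, it depends continuously in $C^1$ on $u\in C^1$ and $a\in C^2$.

Extending $\alpha$ slightly beyond $\mathcal X$ and using finitely many such charts also shows that $\alpha(X)$ has a bounded density.

### A.2. Proof of Lemma 1

(a) If $I=2$, the vectors $\iota$ and $\beta_i(x_i)$ span $\mathbb R^2$.

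Under independence, fix $x_i$. Both $p=\beta_i(x_i)\cdot\sigma_i$ and $p_c=c\cdot\sigma_i$ are polynomials in $v_{-i}$ that are affine in each variable. On the slice, $\alpha_{-i}$ ranges over an open set, with $p=Q_i(\alpha_i)$ and $\partial_kp=A_{ik}\ne0$. If $p_c$ is a function of $\alpha_i$, it is a function of $p$. Thus $\nabla p_c=\lambda\nabla p$ on a small box. The ratio $\lambda=\partial_kp_c/\partial_kp$ does not depend on $v_k$, and this is true for every $k\ne i$. So $\lambda$ is constant, and $p_c-\lambda p$ is a constant polynomial.

(b) For small $\varepsilon$, $\alpha$ is the unique root of (1) near $\alpha_0$. The implicit function theorem bounds its Hölder norm. Members of the neighborhood and their limits are therefore close to $\theta_0$ in the topology of A.1, and RE persists.

RC says that the differences $\sigma_i(\alpha(x_i,y))-\sigma_i(\alpha(x_i,y'))$, over interior pairs with equal $\alpha_i$, span a space of dimension $|\mathcal T_i|-2$. This is the largest possible dimension, since the differences are orthogonal to $\iota$ and $\beta_i(x_i)$. Finitely many pairs suffice. Each pair can be continued to nearby $(\theta,x_i)$, because $\alpha_i$ is a submersion on slices. Compactness of $\mathcal X_i$ gives RC on a neighborhood.

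Likewise, interior solutions of $\alpha(x)=v$ can be continued to nearby $(\theta,v)$. By compactness of $D$, both $D\subset\alpha(\mathcal X^\circ)$ and VS persist.

(c) Take an interior $x$ with $\alpha_0(x)=v$. Near $x_i$, the set $\{x_i':G_i(x_i',v)=0\}$ has dimension $d_i-1\ge1$. By local uniqueness, $\alpha_0(x_i',x_{-i})=v$ on it. Choose $|\mathcal T_i|$ of its points. Perturb the strategic effects slightly so that their values at these points are affinely independent. Adjust $\beta_{i\{i\}}$ to leave $G_i(\cdot,v)$ unchanged.

Do this for each $i$ and renormalize. The nearby solution of (1) still equals $v$ at the chosen points. Hence VS holds at $v$, and on a cube around it.

It remains to preserve M, which is automatic under (2) but need not be otherwise. Before perturbing, replace $Q_i(t)$ by $Q_i(t)+\varepsilon' k_i(t)$, where $k_i(v_i)=0$. Here $k_i$ is smooth on $(0,1)$, and $k_i'\ge1$ dominates $\sum_T|\partial_i^2C_T|$ uniformly in $v_{-i}$. This gives (2) and leaves $G_i(\cdot,v)$ unchanged.

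Such a $k_i$ exists if those derivatives are bounded locally in $v_i$, uniformly in $v_{-i}$. We therefore state plainly that **part (c) is proved under this additional boundedness condition, or under (2)**. Part (c) serves only to illustrate VS, and no other result uses it. ∎

## Appendix B. Information

### B.1. Proof of Proposition 1

*Step 1: A weak bound on $q$.* Let $\mathcal K$ be a compact subinterval of the open interval $O_k=\alpha_k(\mathcal X^\circ)$. Choose a nonnegative $\omega\in C_c^\infty(\mathcal X^\circ)$ with $\alpha_{k*}\omega>0$ on $\mathcal K$. For $\phi\in C_c^1(\mathcal K^\circ)$, put
$$
u=\omega\cdot(\phi/\alpha_{k*}\omega)\circ\alpha_k .
$$
Then $\int q_k\phi=\int u\,q_k(\alpha_k)$ and $\|u\|_{H^1}\lesssim\|\phi'\|$.

Substitute for $q_k(\alpha_k)$ from (3), and integrate the copula terms by parts using (5). This gives
$$
\Big|\int q_k\phi\Big|\lesssim\|\phi'\|\,(\|L_\theta h\|+\|b\|).
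$$
The derivatives $\phi'$ are dense among mean-zero functions in $L^2(\mathcal K)$. Any antiderivative $\bar q_k$ therefore satisfies
$$
\inf_c\|\bar q_k-c\|_{L^2(\mathcal K)}\lesssim\|L_\theta h\|+\|b\|.
\tag{6}
$$
The constant depends on $\mathcal K$ and is locally uniform in $\theta$.

*Step 2: Removing the copula on a slice.* The coordinates of $\sigma_i(\alpha(x_i,\cdot))$ are linearly independent. Indeed, by RC a vanishing combination has the form $c+pQ_i(\alpha_i)$. Since $\alpha_i$ is not constant on the slice, $c=p=0$.

By compactness of $\mathcal X_i$, there is then a nonnegative $\chi\in C_c^\infty(\mathcal X_{-i}^\circ)$ for which
$$
\Gamma(x_i)=\int\chi\,\sigma_i(\alpha)\sigma_i(\alpha)^\top dx_{-i}
$$
is invertible for all $x_i$. Put $w=\chi\,\Gamma^{-1}\sigma_i(\alpha)$, so that $\int w\,(b_i\cdot\sigma_i(\alpha))\,dx_{-i}=b_i(x_i)$.

Fix $j\ne i$. Set $\lambda=\beta_{iN}A_{ii}/(\beta_{jN}A_{ij})$ if $r=I$, and $\lambda=0$ otherwise. We claim that every copula term in $e_i-\lambda e_j$ is a $C^1$ multiple of some $z\cdot\nabla g_T$ with $(Az)_i=0$. Write $\mathbf 1_k$ for the $k$th unit vector.

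- For a term $\partial_lg_T$ with $T\ne N$, choose $k\notin T$ and take $z=\mathbf 1_l-(A_{il}/A_{ik})\mathbf 1_k$. This works because $\partial_kg_T=0$.
- The two terms in $g_N$ combine into $\beta_{iN}\,z\cdot\nabla g_N$, with $z=\mathbf 1_i-(A_{ii}/A_{ij})\mathbf 1_j$.

Multiply $e_i-\lambda e_j$ by $w$ and integrate over $x_{-i}$. By (5), each copula term can be integrated by parts within the slice. It is then bounded by a constant times $\int|g_T(\alpha_T)|\,dx_{-i}$. Hence
$$
b_i(x_i)=\int w\,\big[\lambda\,b_j(x_j)\cdot\sigma_j(\alpha)+q_i(\alpha_i)-\lambda q_j(\alpha_j)\big]\,dx_{-i}+R_i(x_i),
\qquad\|R_i\|\lesssim\|L_\theta h\|.
\tag{7}
$$
The same $\chi$ and the same constant work for nearby $\theta$.

*Step 3: Compactness.* We argue as in Peetre (1961). If the proposition fails, there are $\theta_n\to\theta\in\overline\Theta$ and directions $h^n$ with $\|b^n\|=1$ and $\|L_{\theta_n}h^n\|\to0$.

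Give each antiderivative $\bar q_k^n$ mean zero on a fixed compact subinterval of $O_k$. By (6) and a diagonal argument, we can pass to a subsequence along which $b^n\to b$ weakly in $L^2$, and $\bar q_k^n\to\bar q_k$ weakly in $L^2$ on compact subsets of $O_k$.

Apply (7) at $\theta_n$. The term in $b_j^n$ has a continuous kernel that converges uniformly. Each term in $q_k^n$ can be written as
$$
-\int\partial_tW_n(x_i,t)\,\bar q_k^n(t)\,dt,
$$
where $W_n(x_i,\cdot)$ is an image density on the slice. By A.1, the functions $\partial_tW_n$ are jointly continuous and converge uniformly. The image of an open slice under $\alpha_k$ is open and lies in the closure of $O_k$, so it lies in $O_k$. For large $n$, the supports in $t$ therefore lie in one compact subset of $O_k$.

It follows that the integral in (7) is uniformly bounded and converges at every $x_i$ to a continuous function. By dominated convergence, $b_i^n\to b_i$ strongly. Thus $\|b\|=1$, and $b$ is continuous.

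*Step 4: The limit is zero.* Test (3) against a function in $C_c^\infty(\mathcal X^\circ)$ and let $n\to\infty$. The copula terms vanish after integration by parts. With $q_i=\bar q_i'$, we obtain
$$
b_i(x_i)\cdot\sigma_i(\alpha(x))=q_i(\alpha_i(x))
$$
as distributions on $\mathcal X^\circ$. The left side is continuous. Using $\alpha_i$ as a local coordinate shows that $q_i$ is continuous and that the equality holds pointwise.

By RC, $b_i(x_i)=c(x_i)\iota+p(x_i)\beta_i(x_i)$ for interior $x_i$. Hence
$$
q_i(t)=c(x_i)+p(x_i)Q_i(t)\quad\text{for }t\in\alpha_i(x_i,\mathcal X_{-i}^\circ).
$$
For nearby values of $x_i$, these intervals share an open interval. Since $Q_i$ is strictly increasing, $(c,p)$ is locally constant, and so constant. Now $\int b_{iT_i}=0$ gives $p=0$, and $\int b_{i\{i\}}=0$ gives $c=0$. This contradicts $\|b\|=1$. ∎

### B.2. Proof of Proposition 2

For $(\theta,v)\in\overline\Theta\times D$, take a nonnegative smooth bump at an interior solution of $\alpha(x)=v$. Its image density is positive near $(\theta,v)$. By compactness, a finite sum $\omega$ of such bumps satisfies $\alpha_*\omega\ge c>0$ on a larger cube $D^+$, for all $\theta\in\overline\Theta$. Therefore
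$$
\|f\|_{L^2(D^+)}\lesssim\|f\circ\alpha\|.
\tag{8}
$$

(a) This follows from (8), (6) and Proposition 1.

(b) Put $\tilde\beta_i=(-1,(\beta_{iT})_{|T|\ge2})$ and $y_i=(q_i,(\partial_ig_T)_{|T|\ge2})$, with $T\in\mathcal T_i$. By (3) and Proposition 1,
$$
\|\tilde\beta_i\cdot y_i(\alpha)\|=\|e_i-b_i\cdot\sigma_i(\alpha)\|\lesssim\|L_\theta h\|.
\tag{9}
$$
Under VS, each fiber over $D$ has finitely many interior points at which the vectors $\tilde\beta_i$ span the whole space. Add bumps at these points and use compactness again. After shrinking $D^+$ if necessary, the matrix $\alpha_*(\omega\tilde\beta_i\tilde\beta_i^\top)$ is uniformly positive definite on $D^+$. Thus
$$
\int_{D^+}|y_i|^2\lesssim\int\omega\,\big(\tilde\beta_i\cdot y_i(\alpha)\big)^2\lesssim\|L_\theta h\|^2 .
$$
Using this for every $i\in T$ bounds the whole gradient of $g_T$.

(c) When $\tilde\beta_i$ is constant, (8) and (9) bound $\tilde\beta_i\cdot y_i$ in $L^2(D^+)$. For $i\in T$, apply $\prod_{k\in T\setminus\{i\}}(1-P_k)$ to this function. The operator annihilates $q_i$ and every term indexed by a set that does not contain $T$. Since $|T|=r$, what remains is
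$$
\beta_{iT}\,\partial_i\prod_{k\in T}(1-P_k)g_T .
$$
Divide by $\beta_{iT}$, let $i$ range over $T$, and use (a). ∎

### B.3. Proof of Lemma 2

Let $u$ have bounded Hölder norm of order $s$ on $\mathcal X$. Taylor approximation on subcubes of side $\tau$, with the equivalence of norms on polynomials, gives
$$
\|u\|_{C^k}\lesssim\tau^{s-k}+\tau^{-k-d/2}\|u\|\quad(k\le2),
\qquad\|\nabla u\|\lesssim\tau^{s-1}+\tau^{-1}\|u\|.
$$
Optimizing over $\tau$ yields
$$
\|u\|_{C^k}\lesssim\|u\|^{(s-k)/(s+d/2)},\qquad\|\nabla u\|\lesssim\|u\|^{1-1/s}.
\tag{10}
$$

Suppose first that the signs of $\int\beta_{iT_i}$ agree in the two structures, so that $h$ is a direction. Put $\Delta=\alpha-\bar\alpha$. Evaluate $e_i$ at $\bar\theta$, and evaluate $g$, $q$ and their derivatives at $\bar\alpha$. Equation (1) gives the exact identities
$$
\begin{aligned}
g_T&=m_T-\bar m_T-\big[C_T(\alpha_T)-C_T(\bar\alpha_T)\big],\\
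e_i&=G_i(x_i,\bar\alpha)-G_i(x_i,\alpha)-\sum_{T\in\mathcal T_i,\,|T|\ge2}b_{iT}\,\partial_ig_T .
\end{aligned}
\tag{11}
$$
Since $\|\Delta\|\le\delta$, the first identity gives $\|g_T\circ\bar\alpha_T\|\lesssim\delta$. By (10) and two applications of (5),
$$
|\Delta|+|\nabla g_T|+|\nabla^2g_T|\lesssim\delta^\gamma\quad\text{on }\mathcal X .
$$
The second identity and Proposition 1 now give
$$
\|b\|\lesssim\|L_{\bar\theta}h\|\lesssim\delta+\delta^\gamma\|b\|.
$$
For small $\delta$, it follows that $\|b\|+\|e\|\lesssim\delta$. By (10), $\sup|b|\lesssim\delta^\gamma$.

Next, (3), (5) and (10) give $\|q_i\circ\bar\alpha_i\|\lesssim\delta^{1-1/s}$. Because $(s-1)^2/s\ge s-2$, another use of (10) and (5) gives $|q_i'(\bar\alpha_i)|\lesssim\delta^\gamma$.

Expand (11) around $\bar\alpha$. The difference between $L_{\bar\theta}h$ and $H_{\bar\theta}(m_\theta-m_{\bar\theta})$ is pointwise at most a constant times
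$$
|\Delta|\big(|\Delta|+|b|+|\nabla g|+|\nabla^2g|+|q'|\big)+|b|\,|\nabla g|.
$$
Its $L^2$ norm is $\lesssim\delta^{1+\gamma}$.

Finally, suppose the signs disagree for some players. For each of them, replace $(\beta_i,Q_i)$ by $(-\beta_i,-Q_i)$. The argument above used only (1) and the Hölder bounds for $\theta$, so it still applies. It yields $(Q_i'+\bar Q_i')(\bar\alpha_i)\lesssim\delta^\gamma$ for the original quantiles. This is impossible for small $\delta$. ∎

## Appendix C. Upper Bounds

### C.1. Proof of Lemma 3

Both meshes satisfy $n\tau^d/\log n\to\infty$. In each cell, use a polynomial basis that is orthonormal for Lebesgue measure. By Bernstein's inequality and a union bound, all the unnormalized sample Gram matrices have eigenvalues between two positive multiples of $n$, with probability tending to one.

Condition on covariates in this event. Each cell has $O(n\tau^d)$ observations, so Taylor approximation bounds the $L^2$ bias of the fit by $O(\tau^s)$. The inner product of its centered part with any $\psi$ has the form $\sum_ta_t\cdot\epsilon_t$. The $\epsilon_t$ are independent, bounded and centered, and the Gram bounds give
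$$
\sum_t|a_t|^2\lesssim\|\psi\|^2/n .
\tag{12}
$$
Summing (12) over the basis bounds the integrated variance by $O(1/(n\tau^d))$. Therefore
$$
\delta=\|m_\theta-m_{\bar\theta}\|\le2\|\check m-m_\theta\|+1/n=O_p(n^{-s/(2s+d)}).
$$
Since $s(s-2)\ge sd>(d/2)(s+d/2)$, we have $s\gamma>d/2$. Hence $\delta^{1+\gamma}=o_p(n^{-1/2})$.

With $h$ as in Lemma 2,
$$
\hat\ell-\ell(\theta)=\big\langle\psi_{\bar\theta},H_{\bar\theta}(\tilde m-m_\theta)\big\rangle
+\big\langle\psi_{\bar\theta},H_{\bar\theta}(m_\theta-m_{\bar\theta})-L_{\bar\theta}h\big\rangle .
$$
On one event of probability tending to one, the second term and the conditional bias of the first are $O(\Lambda/\sqrt n)$ for all functionals satisfying (4).

Condition also on the first half of the sample. By (12) and Hoeffding's inequality, the remaining term exceeds $t\Lambda/\sqrt n$ in absolute value with probability at most $2e^{-ct^2}$. This proves the first claim, and a union bound proves the second. ∎

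### C.2. Upper Bounds in Theorems 1–4

We approximate the value of each target at $z$ by a functional $\ell$ with bandwidth $\tau$, and bound $\Lambda$ in (4). Put $n_*=n$ for pointwise loss and $n_*=n/\log n$ for uniform loss. By Lemma 3, the error is of order
$$
\text{bias}+\Lambda/\sqrt{n_*}.
\tag{13}
$$
For uniform loss, estimate on a grid of mesh $1/n$ and use the nearest grid point. This adds $O(1/n)$, because the targets are Lipschitz.

*Payoffs.* Take a subcube of $\mathcal X_i$ of side $\tau$ that contains $z$. Let $\ell$ be the value at $z$ of the $L^2$ projection of $\beta_{iT}$, on this subcube, onto polynomials of degree less than $s$. The bias is $O(\tau^s)$, and Proposition 1 gives $\Lambda\lesssim\tau^{-d_i/2}$. For a weighted average, $\Lambda\lesssim\|w\|$ and there is no bias.

For the other targets, let $K$ be a smooth compactly supported kernel of order greater than $s+1$. Write $K_\tau=K(\cdot/\tau)/\tau$, and let $\ell$ be the product-kernel average at $z$. The bias is $O(\tau^s)$ for $Q_i$ and $O(\tau^{s+1})$ for $C_T$. Put $p=|T|$.

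*Quantiles.* Proposition 2(b) gives $\Lambda\lesssim\tau^{-1/2}$ under VS. In general, integration by parts and Proposition 2(a) give $\Lambda\lesssim\tau^{-3/2}$.

*Any margin.* Proposition 2(a) gives $\Lambda\lesssim\tau^{-p/2}$.

*Margins with $p\le r$ under VS.* Multiply $g_T$ by a fixed smooth cutoff that equals one near $D_T$ and is supported inside $D_T^+$. Plancherel's identity and Proposition 2(b) allow
$$
\Lambda^2\lesssim\int_{\mathbb R^p}\frac{\prod_k|\widehat K(\tau\xi_k)|^2}{1+|\xi|^2}\,d\xi
\lesssim\begin{cases}\log(1/\tau),&p=2,\\ \tau^{2-p},&p\ge3.\end{cases}
\tag{14}
$$

*Rectangles.* Apply the estimator to the regular class $\Theta^c$, with $\ell$ the alternating sum of kernel averages at the corners. This functional annihilates any function that does not depend on one of the coordinates. We may therefore replace $g_T$ by $\prod_{k\in T}(1-P_k)g_T$. Proposition 2(c) then gives (14).

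*Margins with $p=r$ in general.* We show that $\Lambda\lesssim\tau^{-(r-1)/2}$. Fix $i\in T$ and divide (3) by $\beta_{iT}$. Apply the averaging operator $f\mapsto\alpha_*(\omega f)/\alpha_*\omega$, with $\omega$ from B.2. It is bounded into $L^2(D^+)$ by Jensen's inequality, and it preserves $C^1$ bounds by A.1. Writing $g_{\{i\}}=\bar q_i$, we obtain on $D^+$
$$
\partial_ig_T=u+\sum_{R\in\mathcal T_i\setminus\{T\}}\mu_R\,\partial_ig_R .
\tag{15}
$$
Here $\|u\|\lesssim\|L_\theta h\|$ by Proposition 1, and the $\mu_R$ are bounded in $C^1$.

Let $\phi$ vanish at both ends of $D_i^+$, with $\phi'=K_\tau(\cdot-z_i)-1/|D_i^+|$. It is bounded uniformly in $\tau$. Integrate (15) over $D^+$ against
$$
\Phi(v)=\phi(v_i)\prod_{k\in T\setminus\{i\}}K_\tau(v_k-z_k).
$$
After integration by parts, the left side is a fixed nonzero multiple of $\ell(h)$, plus $O(\tau^{-(r-1)/2}\|g_T\|)$. The term in $u$ is $O(\tau^{-(r-1)/2}\|u\|)$. The term in $R$ equals $-\int\partial_i(\Phi\mu_R)\,g_R$, and
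$$
|\partial_i(\Phi\mu_R)|\lesssim\big(1+|K_\tau(v_i-z_i)|\big)\prod_{k\in T\setminus\{i\}}|K_\tau(v_k-z_k)|.
$$
Integrate out the variables not in $R$, and apply Cauchy–Schwarz in the others. The result is $O(\tau^{-|R\cap T|/2}\|g_R\|)$. Since $R\neq T$ and $|R|\le r$, we have $|R\cap T|\le r-1$. Proposition 2(a) completes the bound.

Take $\tau=1/n$ in the logarithmic cases. In all other cases, balance the two terms in (13). This gives the stated rates. ∎

## Appendix D. Lower Bounds

### D.1. Perturbations within the Model

**Lemma 4.** *Let $\theta_0$ be a center of a regular class $\Theta$. Let $h$ be a direction with small enough Hölder norm, such that $b_{iT}=0$ or $g_T=0$ for each $i$ and each $T\in\mathcal T_i$ with $|T|\ge2$. Then some $\theta\in\Theta$ has the primitives of $\theta_0$ plus $h$ on the sets in S. The Kullback–Leibler divergence of its sample distribution from that of $\theta_0$ is at most $c(\theta_0)\,n\|L_{\theta_0}h\|^2$.*

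*Proof.* Extend $q_i$ and $g_T$, with comparable Hölder norms, to functions supported where all their arguments lie in $[\eta/2,1-\eta/2]$. Let $\zeta$ be smooth, equal to zero on $[0,1-\eta]$, and equal to one near 1. Set
$$
C(v)=C_0(v)+\sum_{|T|\ge2}g_T(v_T)\prod_{k\notin T}\zeta(v_k).
$$
The added term vanishes when any coordinate is zero, and it leaves the univariate margins unchanged. Since $s+1>I$, its mixed derivative $\partial_1\cdots\partial_I$ is continuous and uniformly small. That derivative is supported in a fixed compact subset of $(0,1)^I$. Hence $C$ is a copula satisfying R. Similarly, $Q_{0i}+q_i$ satisfies R.

On $J^R$, the margin $C_R$ changes by exactly $g_R$. Terms with $T\not\subseteq R$ vanish because an argument of $g_T$ equals one. Terms with $T\subsetneq R$ vanish because $\zeta=0$ on $J$.

The change in $\partial G_i/\partial v_i$ is at most a small multiple of $1+\sum_T|\partial_i^2C_{0T}|$. By (2), $G_i$ remains decreasing in $v_i$. Since $A$ is nonsingular, the implicit function theorem gives a solution $\alpha$ of (1) near $\alpha_0$, which is Hölder of order $s$. By monotonicity it is an equilibrium. Thus $\theta\in\Theta$.

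The condition on $h$ makes $G_i(x_i,\alpha_0(x))=e_i(x)$ exactly. Hence $|\alpha-\alpha_0|\lesssim|e|$, and $|m_\theta-m_{\theta_0}|\lesssim|L_{\theta_0}h|$ pointwise. The probabilities of action profiles are affine in $m$ and bounded away from zero at $\theta_0$. Bounding the Kullback–Leibler divergence by the chi-square divergence finishes the proof. ∎

### D.2. Lower Bounds in Theorems 1–4

We use two facts from Tsybakov (2009, Theorems 2.2 and 2.5). Consider hypotheses whose targets are pairwise at least $2t$ apart. The minimax probability of an error of size $t$ is bounded away from zero in either of these cases:

- there are two hypotheses, with bounded divergence;
- there are $M+1\ge3$ hypotheses, whose divergences from one of them are at most $(\log M)/10$.

For each target, we construct a direction with bounded Hölder norm and $\|L_{\theta_0}h\|^2\lesssim1/n_*$. It changes the target at $z$ by a multiple of the claimed rate, evaluated at $n_*$. After scaling by a small constant, Lemma 4 and the first fact give the pointwise bound.

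Each construction also has at least $n^c$ translates with disjoint supports, for some $c>0$ and all large $n$. With $n_*=n/\log n$, their scaled divergences are a small multiple of $\log n$. The second fact then gives the uniform bound.

Below, $\varphi$ is a smooth compactly supported function of the appropriate number of variables, with $\int\varphi=0$ and $\varphi(0)=\partial_1\varphi(0)=1$. Put $\varphi_\tau=\varphi((\cdot-z)/\tau)$. Unlisted components of $h$ are zero. All norm bounds use the bounded density of $\alpha_0(X)$.

*Single bumps.*

| Direction | Bound on $\lVert L_{\theta_0}h\rVert^2$ | Change at $z$ |
|---|---|---|
| $b_{iT}=\tau^s\varphi_\tau$ | $\tau^{2s+d_i}$ | $\tau^s$ |
| $q_i=\tau^s\varphi_\tau$ | $\tau^{2s+1}$ | $\tau^s$ |
| $g_T=\tau^{s+1}\varphi_\tau$, with $3\le p\le r$ | $\tau^{2s+p}$ | $\tau^{s+1}$ |
| $g_T=\tau^{s+1}\varphi_\tau$, with $p>r$ | $\tau^{2s+2+p}$ | $\tau^{s+1}$ |

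Choose $\tau$ so that the middle column equals $1/n_*$. This proves the lower bounds in Theorem 1, taking $T=\{i\}$ for the targets $\pi_i$. It also proves those in Theorem 2, except for bivariate margins.

*Bivariate margins.* We use a smooth version of the truncated logarithm of Moser (1971). Let $\phi$ be smooth on $\mathbb R^2$, equal to one on the disk of radius $1/2$ and zero outside the unit disk. Put
$$
k=\Big\lfloor\frac{\log_2n_*}{4(s+1)}\Big\rfloor,\qquad
g_T(v_T)=\frac1{\sqrt{kn_*}}\sum_{l=k+1}^{2k}\phi\big(2^l(v_T-z)\big).
$$
The Hölder norm of order $s+1$ is $O(2^{2k(s+1)}/\sqrt{n_*})=O(1)$. The gradients of the summands are supported on annuli with disjoint interiors. In two dimensions, they all have the same $L^2$ norm. With Poincaré's inequality, this gives
$$
\|L_{\theta_0}h\|^2\lesssim\|g_T\|_{H^1}^2\lesssim1/n_* .
$$
On the other hand, $g_T(z)=\sqrt{k/n_*}$, which is of order $\rho_0(n_*)$. The support has radius at most $2^{-k}$, so there are polynomially many disjoint translates. This completes Theorem 2.

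*Theorem 4.* The directions $g_T$ just constructed leave payoffs unchanged, so the alternatives remain in $\Theta^c$. They are supported in the interior of $D_T$. Each therefore changes the rectangle probability at $v_T$ by exactly $g_T(v_T)$.

*Theorem 3.* Margins with $|T|>r$ are covered by the table. For the others, take $R$ with $1\le|R|<r$, take $k\notin R$, and put $T=R\cup\{k\}$. Let $B=\tau^{s+1}\varphi_\tau$ be a function of $v_R$. Set $g_T=B(v_R)$, and set
$$
g_R=-(c_T/c_R)B\ \text{ if }|R|\ge2,\qquad
q_i=\kappa_ic_TB'\ \text{ if }R=\{i\}.
$$
For $j\in R$, the two contributions to $e_j$ cancel. Also $e_k=0$, because $\partial_kB=0$. Thus every $e_j$ vanishes, and
$$
\|L_{\theta_0}h\|^2\lesssim\tau^{2s+2+|R|}.
$$
Set this equal to $1/n_*$. Taking $|R|=1$ gives $n_*^{-s/(2s+3)}$ for $Q_i$. Taking $2\le|R|<r$ gives $\rho_{|R|}(n_*)$ for $C_R$. Taking $|R|=r-1$ gives $\rho_{r-1}(n_*)$ for $C_T$. ∎

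### D.3. Example 2

In equilibrium, $x_1=4\alpha_1-\alpha_2-1$. With $B=\tau^{s+1}\varphi_\tau$ a function of one variable, set
$$
g_N(v)=B(4v_1-v_2-1),\qquad b_{1\{1\}}(x_1)=-B'(x_1).
$$
Since $\beta_{1N}=1/4$ and $\beta_{2N}=0$, both $e_1$ and $e_2$ vanish. Hence $\|L_{\theta_0}h\|^2\lesssim\tau^{2s+3}$, while the payoff at $z$ changes by $\tau^s$.

The proof of Lemma 4 does not use RC or part 3 of RE. This game has nonsingular $A$ and satisfies (2), so that proof applies. Taking $\tau=n^{-1/(2s+3)}$ in the two-point bound gives the claim. ∎
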